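# Exact range of Kendall's tau for one-factor Lévy copula models with selfdecomposable marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the correlation parameter $\rho$ of the one-factor Lévy copula model determines the rank correlation of default times. When the driving Lévy process has non-degenerate selfdecomposable marginals, we prove that Kendall's tau lies between $\rho/(2-\rho)$ and the Gaussian value $(2/\pi)\arcsin\rho$. The two curves cross at $\rho=1/2$, so that in this class the Gaussian copula has the largest Kendall's tau for $\rho<1/2$ and the smallest for $\rho>1/2$. Both bounds are sharp: for $\rho\ne1/2$, the Gamma copula takes each value strictly between them at exactly one shape parameter. For every Lévy process with continuous marginals, we obtain the same bounds up to an additive error of less than $0.009$. As an application, we compare the Gamma copula model with the intensity Gamma model with constant coefficients and the same $\rho$. The former has the larger Kendall's tau for all parameter values if and only if $\rho\le1/2$.

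*Keywords:* chaos expansion, Gamma copula, intensity Gamma model, Kendall's tau, Lévy process, selfdecomposable distribution.

*2020 Mathematics Subject Classification:* 60G51, 62H20, 60E15, 91G40.

## 1 Introduction

One-factor Lévy copula models were introduced by Baxter [2] and by Albrecher, Ladoucette and Schoutens [1] as alternatives to the Gaussian copula in credit derivatives pricing. Each credit entity carries a latent variable $Z^k=X_\rho+Y^k_{1-\rho}$, where $X,Y^1,Y^2,\dots$ are independent copies of one Lévy process. Kawai [10] takes the gamma process, and uses the resulting Gamma copula to test an adaptive Monte Carlo method, side by side with the intensity Gamma model of Joshi and Stacey [9]. An advantage of the construction pointed out in Section 5.1 of [10] is that one parameter governs the correlation, since $\mathrm{Corr}(Z^1,Z^2)=\rho$.

The default times, however, depend on the latent variables only through their ranks, and linear correlation is not a function of the ranks. If the laws of the common and idiosyncratic terms could be chosen freely, the variance of either could be carried by a very rare event, and $\rho$ would say almost nothing about the default times. It is therefore natural to ask how much of their dependence is fixed by $\rho$, and how much is left to the choice of the Lévy process.

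In this paper, we treat this question for Kendall's tau $\tau_X(\rho)$, and find that little is left to the process. There are three main results.

(i) Over all non-degenerate selfdecomposable marginals, we determine the exact range of $\tau_X(\rho)$ for every $\rho$. Its endpoints are $\rho/(2-\rho)$ and $(2/\pi)\arcsin\rho$, and their order reverses at $\rho=1/2$. The class includes the gamma, variance gamma, normal inverse Gaussian, Meixner, Student and stable laws.

(ii) For $\rho\neq1/2$, the Gamma copula sweeps out the interior of this range strictly monotonically in its shape parameter. This follows from a general comparison principle for characteristic exponents.

(iii) For all Lévy processes with continuous marginals, the same endpoints are valid up to an error below $0.009$. When $\rho\le1/2$, any two such processes give values within $0.028$ of each other.

No moment assumption is needed. We do not know whether the error in (iii) can be removed.

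For elliptical distributions, Kendall's tau is always $(2/\pi)\arcsin\rho$; see Hult and Lindskog [7]. The pair $(Z^1,Z^2)$ is in general not elliptical, and the earlier bounds known to us come from other subjects. The maximal correlation of overlapping sums, studied by Dembo, Kagan and Shepp [5] and by Yu [18], yields $\tau_X(\rho)\le\rho$. The noise stability theorem of Peres [16], in the form given by Blais, O'Donnell and Wimmer [3], yields $1-\tau_X(\rho)=O(\sqrt{1-\rho})$. Closest to our work is the study of sign stable projections by Li, Samorodnitsky and Hopcroft [13]. For $\alpha$-stable processes, their Theorem 1 gives $\tau_X(\rho)\ge(2/\pi)\arcsin(\rho^{2/\alpha})$, a bound which degenerates as $\alpha\downarrow0$. None of these results identifies the range or the reversal at $\rho=1/2$.

Section 2 sets up the model and reduces Kendall's tau to a comparison of three symmetric random variables. Section 3 states the comparison principle and the bounds. Section 4 treats the gamma process and shows sharpness. Section 5 applies the results to the two credit models of [10], and Section 6 indicates what remains open. The longer proofs are collected in Appendices A and B.

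## 2 Preliminaries

We write $\mathbb R_0:=\mathbb R\setminus\{0\}$, and $\operatorname{sgn}$ for the sign function. Let $\{X_t:t\ge0\}$ be a Lévy process in $\mathbb R$ generated by the triplet $(\gamma,\sigma^2,\nu)$. *We assume throughout that $\sigma>0$ or $\nu(\mathbb R_0)=+\infty$.* By Theorem 27.4 of Sato [17], this holds if and only if $X_t$ has no atoms for every $t>0$.

A tilde will indicate an independent copy. The symmetrization $S_t:=X_t-\widetilde X_t$ is a Lévy process with atomless marginals, and $\mathbb E[e^{iyS_t}]=e^{-t\psi(y)}$, where
$$\psi(y):=\sigma^2y^2+2\int_{\mathbb R_0}(1-\cos yz)\,\nu(dz).\tag{2.1}$$
The function $\psi$ is even and continuous. It is unbounded, since $L^{-1}\int_0^Le^{-\psi(y)}dy\to\mathbb P(S_1=0)=0$ as $L\uparrow+\infty$.

We will use the following description of selfdecomposability.

**Theorem 2.1.** (Sato [17], Corollary 15.11) *The law of $X_1$ is selfdecomposable if and only if $\nu(dz)=h(z)|z|^{-1}dz$, where $h\ge0$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,+\infty)$.*

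In particular, every non-degenerate selfdecomposable law satisfies our standing assumption.

### 2.1 One-factor Lévy copula model

Fix $\rho\in(0,1)$, let $Y^1,Y^2,\dots$ be independent copies of $X$, and set
$$Z^k:=X_\rho+Y^k_{1-\rho}.$$
Let $F$ be the distribution function of $X_1$. Suppose that the survival probability $p_k(t)$ of entity $k$ decreases continuously and strictly from $1$ to $0$. Its default time $T_k$ is defined by $p_k(T_k)=F(Z^k)$. Almost surely, $T_k<\widetilde T_k$ if and only if $Z^k>\widetilde Z^k$. Hence Kendall's tau of two default times is
$$\tau_X(\rho):=\mathbb E\left[\operatorname{sgn}(Z^1-\widetilde Z^1)\operatorname{sgn}(Z^2-\widetilde Z^2)\right].$$

We will compare it with the two functions
$$\tau_0(\rho):=\frac{\rho}{2-\rho},\qquad\tau_\infty(\rho):=\frac2\pi\arcsin\rho.$$
The second is the value of $\tau_X(\rho)$ for Brownian motion. The first is Kendall's tau of the common shock copula of Cuadras and Augé [4]. The subscripts are explained by Theorem 4.1.

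### 2.2 Kendall's tau via symmetrization

For $t_1,t_2,t_3>0$, let $A,B,C$ be independent and distributed as $S_{t_1},S_{t_2},S_{t_3}$. Define
$$K(t_1;t_2,t_3):=\mathbb E[\operatorname{sgn}(A+B)\operatorname{sgn}(A+C)],$$
so that
$$\tau_X(\rho)=K(\rho;1-\rho,1-\rho).\tag{2.2}$$
By symmetry, $\mathbb E[\operatorname{sgn}(x+B)]=\operatorname{sgn}(x)\,\mathbb P(|B|<|x|)$. Conditioning on $A$ therefore gives
$$K(t_1;t_2,t_3)=\mathbb P(|A|>|B|\vee|C|).\tag{2.3}$$
Since ties have probability zero,
$$K(t_1;t_2,t_3)+K(t_2;t_1,t_3)+K(t_3;t_1,t_2)=1.\tag{2.4}$$
In particular, $K(t;t,t)=1/3$ for every $t>0$, and so $\tau_X(1/2)=1/3$ for every $X$. This is the familiar fact that each of three iid variables is equally likely to be the largest. The problem is thus to treat $\rho\ne1/2$.

## 3 Main results

We first give sharp bounds under two monotonicity conditions on $\psi$, and then slightly wider bounds without them.

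### 3.1 Comparison principle and sharp bounds

Consider the following conditions.

(M1) $\psi(y)$ is nondecreasing on $(0,+\infty)$.

(M2) $\psi(y)/y^2$ is nonincreasing on $(0,+\infty)$.

**Lemma 3.1.** *If $X_1$ is selfdecomposable, then (M1) and (M2) hold.*

The conditions also hold for subordinated driftless Brownian motions, where $\psi$ is a concave increasing function of $y^2$. They are preserved under independent sums. We can now state the principal theorem.

**Theorem 3.2.** *Assume (M1) and (M2). Then*
$$\tau_0(\rho)<\tau_X(\rho)\le\tau_\infty(\rho),\qquad\rho\in(0,1/2),$$
$$\tau_\infty(\rho)\le\tau_X(\rho)<\tau_0(\rho),\qquad\rho\in(1/2,1).$$
*For each $\rho\ne1/2$, the equality $\tau_X(\rho)=\tau_\infty(\rho)$ holds if and only if $\nu=0$. The inequalities involving $\tau_0$ require only (M1).*

The theorem comes from an exact formula for $\tau_X-\tau_0$ whose integrand has a constant sign. Under (M1), define the inverse exponent
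$$g(x):=\min\{y\ge0:\psi(y)\ge x\},\qquad x>0.$$
It is positive, finite and strictly increasing, with $\psi(g(x))=x$. Moreover, for $y\ge0$, we have $g(x)>y$ if and only if $x>\psi(y)$.

Next, define a function which does not depend on the process:
$$H(y,z):=\frac2{\pi^2}\int_0^y\int_0^z\mathbb 1\left(|u-v|<1<u+v\right)\frac{dv\,du}{uv},\qquad y,z>0.\tag{3.1}$$
It is a continuous symmetric distribution function, because its total mass is
$$\frac2{\pi^2}\int_0^{+\infty}\ln\frac{1+u}{|1-u|}\,\frac{du}u=\frac8{\pi^2}\sum_{k=0}^{+\infty}\frac1{(2k+1)^2}=1.$$

Finally, let $\Delta:=\{x\in\mathbb R^3:0<x_1<x_2<x_3\}$. For $x\in\Delta$ and $\{j,k,l\}=\{1,2,3\}$, set
$$\Theta_j(x):=H\left(\frac{g(x_k)}{g(x_j)},\frac{g(x_l)}{g(x_j)}\right),\qquad q_j(x):=2\rho(1-\rho)^2e^{-(1-\rho)(x_1+x_2+x_3)+(1-2\rho)x_j}.$$

**Proposition 3.3.** *Assume (M1).*

*(i) Let $E_1,E_2,E_3$ be iid standard exponential random variables, and let $R_j:=g(E_j/t_j)$. Then*
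$$K(t_1;t_2,t_3)=\mathbb E\left[H(R_2/R_1,R_3/R_1)\right].$$

*(ii) For every $\rho\in(0,1)$,*
$$\tau_X(\rho)=\tau_0(\rho)+\int_\Delta\Big[(q_2-q_1)(1-\Theta_1)+(q_3-q_2)\Theta_3\Big]dx.\tag{3.2}$$

*(iii) Let $X^*$ be another Lévy process with continuous marginals satisfying (M1), with inverse exponent $g^*$. If $g/g^*$ is nondecreasing, then*
$$(1-2\rho)\left(\tau_{X^*}(\rho)-\tau_X(\rho)\right)\ge0.$$
*The inequality is strict unless $\rho=1/2$ or $g/g^*$ is constant.*

The proofs of Lemma 3.1, Theorem 3.2 and Proposition 3.3 are in Appendix A.

Formula (3.2) separates the two ingredients of the model. The parameter $\rho$ enters the integral only through the differences $q_2-q_1$ and $q_3-q_2$, which have the sign of $1-2\rho$. The process enters only through the ratios $g(x_k)/g(x_j)$. The more slowly $\psi$ grows, the further these ratios are from one, and the closer $\tau_X$ is to $\tau_0$. Condition (M2) says that $\psi$ nowhere grows at a faster relative rate than the Brownian exponent.

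**Remark 3.4.** For an $\alpha$-stable process of any skewness, $g(x)$ is a multiple of $x^{1/\alpha}$. Proposition 3.3 (iii) shows that Kendall's tau is strictly increasing in $\alpha\in(0,2]$ when $\rho<1/2$, and strictly decreasing when $\rho>1/2$. □

### 3.2 General Lévy processes

Condition (M1) can fail, for example when the jumps are concentrated near a lattice. A different argument shows that such processes cannot go far outside the interval of Theorem 3.2. For $n\ge1$, set
$$\rho_n:=\frac n{n+1},\qquad\ell_n(\rho):=\frac{n+1}{n+2}+\frac{(n+1)\rho-n}{n+3}.$$
Thus $\ell_n$ is the affine function which agrees with $1/(2-\rho)$ at $\rho_n$ and $\rho_{n+1}$. Set also
$$U(r):=\frac2\pi r+\kappa r^2,\qquad\kappa:=\frac43-\frac4\pi.$$

**Theorem 3.5.** *Let $X$ be any Lévy process with continuous marginals.*

*(i) For $\rho\in(0,1/2]$,*
$$\tau_0(\rho)-0.009<\rho\,\ell_1(\rho)\le\tau_X(\rho)\le U(\rho)<\tau_\infty(\rho)+0.003.$$

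*(ii) For $n\ge1$ and $\rho\in[\rho_n,\rho_{n+1}]$,*
$$\tau_\infty(\rho)-0.006<1-2U\left(\sqrt{\frac{1-\rho}2}\right)\le\tau_X(\rho)\le\rho\,\ell_n(\rho)<\tau_0(\rho)+0.002.$$

*Proof.* See Appendix B. □

At $\rho=1/2,2/3,3/4,\dots$, the upper bound equals $\tau_0(\rho)$, which is best possible by Theorem 4.1 below. For $\rho\le1/2$, the distance between the two bounds is
$$U(\rho)-\rho\,\ell_1(\rho)=\left(\frac2\pi-\frac5{12}\right)\rho(1-2\rho)<0.028.$$

## 4 Exact range with gamma process

The gamma process with parameters $a,b>0$ has Lévy measure $az^{-1}e^{-bz}dz$ on $(0,+\infty)$, so its marginals are selfdecomposable. From $\mathbb E[e^{iyX_t}]=(1-iy/b)^{-at}$, we get
$$\psi(y)=a\ln\left(1+\frac{y^2}{b^2}\right),\qquad g(x)=g_a(x):=b\sqrt{e^{x/a}-1}.\tag{4.1}$$
The scale parameter $b$ has no effect on the ranks, and we write $\tau_a(\rho)$ for Kendall's tau of the Gamma copula.

**Theorem 4.1.** *The function $a\mapsto\tau_a(\rho)$ is continuous on $(0,+\infty)$. It is strictly increasing if $\rho<1/2$ and strictly decreasing if $\rho>1/2$. Moreover,*
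$$\lim_{a\downarrow0}\tau_a(\rho)=\tau_0(\rho),\qquad\lim_{a\uparrow+\infty}\tau_a(\rho)=\tau_\infty(\rho).$$

*Proof.* See Appendix A. □

Combining this with Lemma 3.1 and Theorem 3.2, we obtain the exact range.

**Corollary 4.2.** *As $X_1$ runs through the non-degenerate selfdecomposable laws, the set of values of $\tau_X(\rho)$ is*
$$\left(\frac\rho{2-\rho},\frac2\pi\arcsin\rho\right]\ \text{ if }\rho<\frac12,\qquad\left\{\frac13\right\}\ \text{ if }\rho=\frac12,\qquad\left[\frac2\pi\arcsin\rho,\frac\rho{2-\rho}\right)\ \text{ if }\rho>\frac12.$$
*If $\rho\ne1/2$ and $X_1$ is selfdecomposable but not Gaussian, there is exactly one $a>0$ with $\tau_X(\rho)=\tau_a(\rho)$.*

For symmetric processes, we also obtain the range of Spearman's rho. Here the Gaussian copula is the maximizer for every $\rho$.

**Corollary 4.3.** *Fix $\rho\in(0,1)$. As $X_1$ runs through the non-degenerate symmetric selfdecomposable laws, the set of values of Spearman's rho of $(Z^1,Z^2)$ is*
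$$\left(\frac{3\rho}{4-\rho},\frac6\pi\arcsin\frac\rho2\right].$$

*Proof.* Spearman's rho equals $3\,\mathbb E[\operatorname{sgn}(Z^1-Z')\operatorname{sgn}(Z^2-Z'')]$, where $Z'$ and $Z''$ are further independent copies of $X_1$. If $X$ is symmetric, then $X_\rho$ has the law of $S_{\rho/2}$, while $Y^1_{1-\rho}-Z'$ and $Y^2_{1-\rho}-Z''$ have the law of $S_{1-\rho/2}$. Hence Spearman's rho is $3\tau_X(\rho/2)$, and Theorem 3.2 applies with $\rho/2<1/2$.

The right endpoint is attained by Brownian motion. The difference of two independent gamma processes with parameters $(a/2,b)$ is symmetric and selfdecomposable, and its function $\psi$ is that of (4.1). By Theorem 4.1, these processes give all the remaining values. □

## 5 Illustrations: credit portfolio models

We now return to the two models of [10], which are run there with $\rho=0.1$, $0.3$ and $0.5$.

### 5.1 Gamma copula model

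Table 1 evaluates our bounds. At $\rho=0.1$ and $\rho=0.3$, the Gamma copula has a strictly *smaller* Kendall's tau than the Gaussian copula, although it is intended to strengthen the dependence in the tail. At these two values, no choice of selfdecomposable marginals changes Kendall's tau by more than $0.018$.

| $\rho$ | $\tau_0(\rho)$ | $\tau_\infty(\rho)$ | lower bound, Theorem 3.5 | upper bound, Theorem 3.5 |
|---|---|---|---|---|
| 0.1 | 0.0526 | 0.0638 | 0.0467 | 0.0643 |
| 0.3 | 0.1765 | 0.1940 | 0.1700 | 0.1964 |
| 0.5 | 0.3333 | 0.3333 | 0.3333 | 0.3333 |
| 0.7 | 0.5385 | 0.4936 | 0.4888 | 0.5390 |
| 0.9 | 0.8182 | 0.7129 | 0.7093 | 0.8182 |

Table 1: Bounds on Kendall's tau, rounded to four decimals.

The reversal can be checked by hand when $(a,b)=(3,1)$. Then $|S_{1/3}|$ and $|S_{2/3}|$ have survival functions $e^{-x}$ and $(1+x/2)e^{-x}$, and (2.3) gives $\tau_3(1/3)=23/108$ and $\tau_3(2/3)=17/36$. In agreement with Theorem 3.2,
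$$\frac15<\frac{23}{108}<\tau_\infty(1/3)\approx0.2163,\qquad\frac12>\frac{17}{36}>\tau_\infty(2/3)\approx0.4646.$$

### 5.2 Intensity Gamma model

Let $X,Y^1,Y^2$ be independent gamma processes with parameters $(a,b)$, and set $Z^k_t:=X_{\rho t}+Y^k_{(1-\rho)t}$. With flat credit spreads, as in Section 5.2 of [10], the default times are
$$T_k:=\inf\{t\ge0:c_kZ^k_t\ge V^k\},\qquad k=1,2.$$
Here $c_1,c_2>0$ are constants, and $V^1,V^2$ are standard exponential random variables, independent of each other and of the processes. Denote Kendall's tau of $(T_1,T_2)$ by $\tau^{\rm int}(\rho)$.

**Proposition 5.1.** *If $\rho\le1/2$, then $\tau^{\rm int}(\rho)<\tau_a(\rho)$ for all $a,b,c_1,c_2>0$. If $\rho>1/2$, then for every $a,b>0$ we have $\tau^{\rm int}(\rho)>\tau_a(\rho)$ whenever $c_1=c_2$ is sufficiently large.*

*Proof.* See Appendix A. □

The proof shows that $\tau_0(\rho)$ is the supremum of $\tau^{\rm int}(\rho)$. For $\rho\le1/2$, it is also the infimum of $\tau_a(\rho)$. The two families are therefore separated by this one curve at all three values of $\rho$ used in [10].

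## 6 Concluding remarks

We have determined the range of Kendall's tau in the one-factor Lévy copula model with selfdecomposable marginals, and have shown that the Gamma and Gaussian copulas together exhaust it. Two limitations should be noted.

First, for general Lévy processes with continuous marginals, we have located the extreme values only to within $0.009$, apart from the supremum at $\rho=n/(n+1)$ and the single value at $\rho=1/2$. We conjecture that $\tau_X$ always lies between $\tau_0$ and $\tau_\infty$. Our proof of Theorem 3.2 does not extend, since without (M1) the function $e^{-t\psi}$ is not a survival function.

Second, Kendall's tau averages over all default horizons. Our bounds do not order CDO tranche prices, and those of senior tranches can depend strongly on the process. What the bounds show is that, at moderate $\rho$, the process can be chosen to fit the tails with very little effect on this rank correlation.

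## A Proofs

*Proof of Lemma 3.1.* Let $h$ be as in Theorem 2.1. The function $h(z)+h(-z)$ is nonincreasing on $(0,+\infty)$ and vanishes at infinity. It therefore equals $\mu((z,+\infty))$ almost everywhere, for some measure $\mu$ on $(0,+\infty)$. By (2.1) and Tonelli's theorem, for $y>0$,
$$\psi(y)=\sigma^2y^2+2\int_{(0,+\infty)}\mathrm{Cin}(wy)\,\mu(dw),\qquad\mathrm{Cin}(y):=\int_0^y\frac{1-\cos u}u\,du.$$
Since $\mathrm{Cin}$ is increasing, (M1) holds.

For (M2), it suffices to show that $\mathrm{Cin}(y)/y^2$ is nonincreasing, that is, $1-\cos y\le2\,\mathrm{Cin}(y)$. The function $(1-\cos u)/u^2$ decreases on $(0,\pi]$. Hence, for $y\le\pi$,
$$\mathrm{Cin}(y)\ge\frac{1-\cos y}{y^2}\int_0^yu\,du=\frac{1-\cos y}2.$$
For $y>\pi$, we have $2\,\mathrm{Cin}(y)\ge2\,\mathrm{Cin}(\pi)\ge2\ge1-\cos y$. □

*Proof of Proposition 3.3 (i).* The functions $x\mapsto\frac2\pi\int_{1/L}^Lu^{-1}\sin(ux)\,du$ are bounded uniformly in $L>1$ and $x$, and converge to $\operatorname{sgn}(x)$ as $L\uparrow+\infty$. For $u,v>0$,
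$$\mathbb E[\sin(u(A+B))\sin(v(A+C))]=\frac12e^{-t_2\psi(u)-t_3\psi(v)}\left(e^{-t_1\psi(|u-v|)}-e^{-t_1\psi(u+v)}\right),$$
which is nonnegative by (M1). Integrate this identity over $[1/L,L]^2$ against $4(\pi^2uv)^{-1}du\,dv$. Bounded convergence on the left and monotone convergence on the right give
$$K(t_1;t_2,t_3)=\frac2{\pi^2}\int_0^{+\infty}\!\!\int_0^{+\infty}e^{-t_2\psi(u)-t_3\psi(v)}\left(e^{-t_1\psi(|u-v|)}-e^{-t_1\psi(u+v)}\right)\frac{du\,dv}{uv}.$$
For $y\ge0$, we have $\mathbb P(R_j>y)=\mathbb P(E_j>t_j\psi(y))=e^{-t_j\psi(y)}$. The function integrated against $du\,dv/(uv)$ is thus
$$\mathbb P\left(u<R_2,\ v<R_3,\ |u-v|<R_1\le u+v\right).$$
Take the expectation outside by Tonelli's theorem, and replace $(u,v)$ by $(R_1u,R_1v)$. The measure $du\,dv/(uv)$ is unchanged, and (3.1) gives the claim. □

*Proof of Proposition 3.3 (ii).* We first show that for all $y\in(0,+\infty)^3$,
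$$H\left(\frac{y_2}{y_1},\frac{y_3}{y_1}\right)+H\left(\frac{y_1}{y_2},\frac{y_3}{y_2}\right)+H\left(\frac{y_1}{y_3},\frac{y_2}{y_3}\right)=1.\tag{A.1}$$
Denote the left hand side by $\Sigma(y)$, a bounded continuous function. Apply (i) and (2.4) to a Cauchy process with $\psi(y)=|y|$, for which $g(x)=x$. This gives
$$t_1t_2t_3\int_{(0,+\infty)^3}e^{-t_1y_1-t_2y_2-t_3y_3}\,\Sigma(y)\,dy=1,\qquad t_1,t_2,t_3>0.$$
Uniqueness of the Laplace transform and continuity yield $\Sigma\equiv1$.

Now return to the given process. By (2.2) and (i),
$$\tau_X(\rho)=\rho(1-\rho)^2\int_{(0,+\infty)^3}e^{-\rho x_1-(1-\rho)(x_2+x_3)}H\left(\frac{g(x_2)}{g(x_1)},\frac{g(x_3)}{g(x_1)}\right)dx.$$
Split the domain according to the six orderings of the coordinates, and relabel them in increasing order. The two orderings in which the coordinate with rate $\rho$ has rank $j$ contribute $\int_\Delta q_j\Theta_j\,dx$ in total. By (A.1), $\Theta_2=1-\Theta_1-\Theta_3$, and so
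$$\sum_{j=1}^3q_j\Theta_j=q_1+(q_2-q_1)(1-\Theta_1)+(q_3-q_2)\Theta_3.$$
Finally, consider three independent exponential variables with rates $\rho,1-\rho,1-\rho$. The integral $\int_\Delta q_j\,dx$ is the probability that the first of them has rank $j$. In particular, each $q_j$ is integrable, and $\int_\Delta q_1\,dx=\rho/(2-\rho)$. □

*Proof of Proposition 3.3 (iii).* The density in (3.1) is positive near every point $(u,u)$ with $u\ge1$. Consequently,
$$H(y',z)<H(y,z)<1\qquad\text{whenever }1\le y'<y\le z.\tag{A.2}$$
Let $\Theta_j^*$ correspond to $g^*$. For $x\in\Delta$ and $j<k$, the hypothesis gives
$$\frac{g(x_k)}{g(x_j)}\ge\frac{g^*(x_k)}{g^*(x_j)}>1.$$
Since $H$ is nondecreasing in each argument, $1-\Theta_1\le1-\Theta_1^*$ and $\Theta_3\le\Theta_3^*$. Both $q_2-q_1$ and $q_3-q_2$ have the sign of $1-2\rho$ on $\Delta$. The inequality now follows from (3.2).

Suppose that $g/g^*$ is not constant, and choose $x'<x''$ with $(g/g^*)(x')<(g/g^*)(x'')$. The set $\{x\in\Delta:x_1<x',\ x_2>x''\}$ has positive measure. On this set, $g(x_2)/g(x_1)>g^*(x_2)/g^*(x_1)$, so that $\Theta_1>\Theta_1^*$ by (A.2). The inequality is therefore strict when $\rho\ne1/2$. □

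*Proof of Theorem 3.2.* By (A.2), $1-\Theta_1>0$ on $\Delta$. Hence, under (M1), the integral in (3.2) is strictly positive for $\rho<1/2$ and strictly negative for $\rho>1/2$. This proves the inequalities involving $\tau_0$.

Next, let $X^*$ be a standard Brownian motion, so that $g^*(x)=\sqrt x$ and $\tau_{X^*}=\tau_\infty$. We have
$$\frac{g(x)}{g^*(x)}=\frac{g(x)}{\sqrt{\psi(g(x))}},$$
which is nondecreasing by (M2). Proposition 3.3 (iii) gives the inequalities involving $\tau_\infty$. Equality at some $\rho\ne1/2$ forces $g(x)/\sqrt x$ to be constant. Then $\psi$ is quadratic, and $\nu=0$ by uniqueness of the generating triplet. The converse is clear. □

*Proof of Theorem 4.1.* By (4.1),
$$2x\frac{d}{dx}\ln g_a(x)=\frac{x/a}{1-e^{-x/a}},$$
and $u/(1-e^{-u})$ is strictly increasing in $u>0$. Thus $g_a/g_{a'}$ is strictly increasing whenever $a<a'$. The strict monotonicity follows from Proposition 3.3 (iii).

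For fixed $x\in\Delta$, each $\Theta_j(x)$ is continuous in $a$ and lies in $[0,1]$. Since the $q_j$ are integrable, dominated convergence in (3.2) gives the continuity.

For $0<x'<x''$, the ratio $g_a(x'')/g_a(x')$ tends to $+\infty$ as $a\downarrow0$, and to $\sqrt{x''/x'}$ as $a\uparrow+\infty$. In the first case, $\Theta_1\to1$ and $\Theta_3\to0$. In the second, each $\Theta_j$ tends to its value for Brownian motion. Dominated convergence gives both limits. □

*Proof of Proposition 5.1.* Let $\Phi(c):=a\ln(1+c/b)$, so that $\mathbb E[e^{-cX_t}]=e^{-t\Phi(c)}$, and put
$$\delta:=\Phi(c_1)+\Phi(c_2)-\Phi(c_1+c_2).$$
Since $\Phi$ is strictly concave and strictly increasing with $\Phi(0)=0$, we have $0<\delta<\Phi(c_1)\wedge\Phi(c_2)$. By independence of the increments,
$$\mathbb P(T_1>s,T_2>t)=\mathbb E\left[e^{-c_1Z^1_s-c_2Z^2_t}\right]=e^{-\lambda_1s-\lambda_2t-\lambda_{12}(s\vee t)},$$
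where $\lambda_{12}:=\rho\delta$ and $\lambda_k:=\Phi(c_k)-\rho\delta$. This is a Marshall–Olkin distribution, as is known for such models from Mai and Scherer [14]. Kendall's tau of this distribution is $\lambda_{12}/(\lambda_1+\lambda_2+\lambda_{12})$; see Section 5.1.1 of Nelsen [15]. Hence
$$\tau^{\rm int}(\rho)=\frac{\rho\delta}{\Phi(c_1)+\Phi(c_2)-\rho\delta}<\frac\rho{2-\rho}=\tau_0(\rho).$$
For $\rho\le1/2$, we have $\tau_0(\rho)\le\tau_a(\rho)$, which proves the first assertion.

If $c_1=c_2=c\uparrow+\infty$, then $\Phi(2c)/\Phi(c)\to1$, and so $\tau^{\rm int}(\rho)\to\tau_0(\rho)$. For $\rho>1/2$, this limit exceeds $\tau_a(\rho)$ by Theorem 3.2. □

## B Bounds without monotonicity of the exponent

This appendix proves Theorem 3.5, with neither (M1) nor (M2) assumed. We combine (2.4) with three lemmas, each of which adapts a known idea. The first is a form of Itô's chaos expansion [8]. The second is an analogue of the $2/\pi$ bound on the first Fourier level of Boolean functions with small influences in Khot *et al.* [11]. The third counts sign changes, in the spirit of Erdős and Hunt [6] and of the rotation argument of Kindler and O'Donnell [12].

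**Lemma B.1.** *There are numbers $w_k(s)\ge0$, for $k\ge1$ and $s>0$, with $\sum_kw_k(s)=1$ and the following property. If $s=t_1+t_2$, $s'=t_1+t_3$ and $r=t_1/\sqrt{ss'}$, then*
$$K(t_1;t_2,t_3)\le\sum_{k=1}^{+\infty}r^k\sqrt{w_k(s)w_k(s')},$$
*with equality when $t_2=t_3$.*

*Proof.* The process $S$ has Gaussian variance $\bar\sigma^2:=2\sigma^2$ and symmetric Lévy measure $\bar\nu(dz):=\nu(dz)+\nu(-dz)$. Let $\mathcal H:=\mathbb C\oplus L^2(\bar\nu)$, with inner product linear in the first argument. Write $e_u(z):=e^{iuz}$, and define
$$\eta(u):=(i\bar\sigma u,\ e_u-1)\in\mathcal H.$$
By the symmetry of $\bar\nu$, we have $\langle\eta(u),\eta(v)\rangle=\psi(u)+\psi(v)-\psi(u-v)$. Hence
$$\mathbb E\left[e_u(A+B)\overline{e_v(A+C)}\right]=e^{-s\psi(u)-s'\psi(v)}\exp\left(t_1\langle\eta(u),\eta(v)\rangle\right).$$
Set $J^k_se_u:=e^{-s\psi(u)}\sqrt{s^k/k!}\ \eta(u)^{\otimes k}$ for $k\ge0$. Expanding the exponential, we obtain
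$$\mathbb E\left[\phi_1(A+B)\overline{\phi_2(A+C)}\right]=\sum_{k=0}^{+\infty}r^k\langle J^k_s\phi_1,J^k_{s'}\phi_2\rangle\tag{B.1}$$
for $\phi_1=e_u$ and $\phi_2=e_v$.

The same computation with $t_2=t_3=0$ shows that $J_s:=\bigoplus_kJ^k_s$ preserves the inner products of the functions $e_u$ in $L^2$ of the law of $S_s$. Their span is dense, by uniqueness of the Fourier transform. Thus $J_s$ extends to a linear isometry of this space into $\bigoplus_k\mathcal H^{\otimes k}$. Since $r\le1$, both sides of (B.1) are continuous in $\phi_1$ and $\phi_2$, and the identity extends to all square integrable functions.

Take $\phi_1=\phi_2=\operatorname{sgn}$ and $w_k(s):=\|J^k_s\operatorname{sgn}\|^2$. The term $k=0$ vanishes, because $J^0_s\operatorname{sgn}=\mathbb E[\operatorname{sgn}(S_s)]=0$. The isometry and the Cauchy–Schwarz inequality give the claims. □

**Lemma B.2.** *For every $s>0$, $w_1(s)\le2/\pi$.*

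*Proof.* Let $\bar\sigma W$ be the Brownian part of $S$, where $W$ is any independent Brownian motion if $\bar\sigma=0$. Let $N$ be the Poisson random measure of the jump sizes of $S$ on $[0,s]$. For a real element $\xi=(\beta,f)$ of $\mathcal H$, put
$$I(\xi):=\beta W_s+\int_{\mathbb R_0}f\,d(N-s\bar\nu).$$
This variable is square integrable, and
$$\mathbb E\left[e^{iuS_s+ivI(\xi)}\right]=\exp\left[-\frac s2(\bar\sigma u+\beta v)^2+s\int_{\mathbb R_0}\left(e^{iuz+ivf(z)}-1-iuz\mathbb 1(|z|\le1)-ivf(z)\right)\bar\nu(dz)\right].$$
Differentiation at $v=0$ gives $\mathbb E[e_u(S_s)I(\xi)]=se^{-s\psi(u)}\langle\eta(u),\xi\rangle=\sqrt s\,\langle J^1_se_u,\xi\rangle$. By density,
$$\mathbb E[\operatorname{sgn}(S_s)I(\xi)]=\sqrt s\,\langle J^1_s\operatorname{sgn},\xi\rangle.\tag{B.2}$$

The left hand side is real for every real $\xi$, so $J^1_s\operatorname{sgn}$ is real. If $\xi=(0,f)$ with $f$ even, the reflection $S\mapsto-S$ preserves the law of $S$ and leaves $I(\xi)$ unchanged, so (B.2) vanishes. Therefore $\xi:=J^1_s\operatorname{sgn}$ has the form $(\beta,f)$ with $f$ odd. For this $\xi$,
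$$\mathbb E\left[e^{ivI(\xi)}\right]=\exp\left[-\frac s2\beta^2v^2-s\int_{\mathbb R_0}(1-\cos vf(z))\,\bar\nu(dz)\right]\ge e^{-s\|\xi\|^2v^2/2}.$$
Using $|x|=\frac2\pi\int_0^{+\infty}(1-\cos vx)v^{-2}dv$, we get
$$\mathbb E|I(\xi)|\le\frac2\pi\int_0^{+\infty}\frac{1-e^{-s\|\xi\|^2v^2/2}}{v^2}\,dv=\sqrt{\frac{2s}\pi}\,\|\xi\|.$$
Now (B.2) yields $\|\xi\|^2\le\sqrt{2/\pi}\,\|\xi\|$, which is the claim. □

**Lemma B.3.** *For every $n\ge1$, $\tau_X(\rho_n)\le n/(n+2)=\tau_0(\rho_n)$.*

*Proof.* Let $\zeta_1,\dots,\zeta_{n+2}$ be iid copies of $S_{1/(n+1)}$, and extend the sequence by $\zeta_{j+n+2}:=-\zeta_j$. By symmetry, any $n+2$ consecutive terms are iid. Put $Q_j:=\zeta_j+\dots+\zeta_{j+n}$. Then (2.2) gives
$$\mathbb E[\operatorname{sgn}(Q_j)\operatorname{sgn}(Q_{j+1})]=\tau_X(\rho_n)$$
for every $j$. Since $Q_{n+3}=-Q_1$, the sequence $Q_1,\dots,Q_{n+3}$ almost surely changes sign at least once. Thus $\sum_{j=1}^{n+2}\operatorname{sgn}(Q_j)\operatorname{sgn}(Q_{j+1})\le n$, and it remains to take expectations. □

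*Proof of Theorem 3.5.* For $s>0$, define
$$m_s(r):=\sum_{k=1}^{+\infty}w_k(s)r^{k-1},\qquad r\in[0,1).$$
This function is convex. By Lemma B.1, $r\,m_s(r)=K(rs;(1-r)s,(1-r)s)$ for $r\in(0,1)$. In particular, $\tau_X(\rho)=\rho\,m_1(\rho)$, and $m_s(1/2)=2/3$ for every $s$. By Lemma B.2, $m_s(0)\le2/\pi$. Convexity gives
$$r\,m_s(r)\le U(r),\qquad r\in[0,1/2],\ s>0.\tag{B.3}$$
With $s=1$, this is the upper bound in (i).

By Lemma B.3, $m_1\le\ell_n$ at $\rho_n$ and $\rho_{n+1}$, and hence between them. This is the upper bound in (ii). Moreover, the convex function $m_1-\ell_1$ vanishes at $1/2$ and is nonpositive at $2/3$. It is therefore nonnegative on $[0,1/2]$, which is the lower bound in (i).

Now let $\rho\ge1/2$. By (2.4),
$$\tau_X(\rho)=1-2K(1-\rho;\rho,1-\rho).$$
Apply Lemma B.1 with $s=1$, $s'=2(1-\rho)$ and $r=\sqrt{(1-\rho)/2}\le1/2$. The Cauchy–Schwarz inequality and (B.3) give
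$$K(1-\rho;\rho,1-\rho)\le\sqrt{r\,m_1(r)}\sqrt{r\,m_{s'}(r)}\le U(r).$$
This is the lower bound in (ii).

It remains to check the four numerical estimates. Since $\arcsin r\ge r+r^3/6$ and $0<\kappa<0.0601$,
$$U(r)-\tau_\infty(r)\le\kappa r^2-\frac{r^3}{3\pi}\le\frac{4\pi^2\kappa^3}3<0.003.$$
Together with the identity $\tau_\infty(\rho)=1-2\tau_\infty(\sqrt{(1-\rho)/2})$, this gives both estimates involving $\tau_\infty$.

For the other two, observe that
$$\rho\,\ell_n(\rho)-\tau_0(\rho)=\frac{n+1}{n+3}\,\tau_0(\rho)\,(\rho-\rho_n)(\rho_{n+1}-\rho).$$
On $[\rho_n,\rho_{n+1}]$, we have $\tau_0\le(n+1)/(n+3)$, and the length of the interval is $1/((n+1)(n+2))$. The right hand side is thus at most
$$\frac1{4(n+2)^2(n+3)^2}\le\frac1{576}<0.002.$$
For $n=1$ and $\rho\le1/2$, the inequality $2/3-\rho\le(1-\rho)(2-\rho)/3$ gives
$$\tau_0(\rho)-\rho\,\ell_1(\rho)\le\frac16\,\rho\left(\frac12-\rho\right)(1-\rho)\le\frac1{72\sqrt3}<0.009.\qquad\square$$
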